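\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Warm-up Complexity of the Homotopic Lasso Algorithm via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HOSKY algorithm of Zhao and Huo warms up a Lasso solver by running accelerated gradient descent on a sequence of smooth surrogate problems.
Their main theorem says that, if the iterates are bounded and the smoothing parameter stays above a constant $\tau>0$, precision $\epsilon_w$ is reached in $p^2\,O([\log(1/\epsilon_w)]^2)$ operations, where $p$ is the number of covariates.
We give a short, self-contained proof for the same algorithm under the same conditions.
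It does not use the linear convergence of accelerated gradient descent: one telescoping inequality bounds the work on every surrogate by the same constant.
We also show how to recover the constant implicit in the original proof, and that the condition involving $\tau$ cannot be dropped.
\end{abstract}

\section{Introduction}

The Lasso \cite{Tib} selects and estimates regression coefficients by solving a nonsmooth convex problem.
To supply iterative Lasso solvers with an initial point, Zhao and Huo \cite{ZH} introduced the \textit{homotopy shrinkage yielding} (HOSKY) algorithm and bounded its complexity.
This paper gives a simpler proof of their bound \cite[Theorem 3.3]{ZH}.

Sections \ref{sec:problem} and \ref{sec:criterion} fix the problem and the measure of cost.
Section \ref{sec:literature} covers earlier work, and Section \ref{sec:contribution} explains where the proof becomes shorter.

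\subsection{Problem Formulation}
\label{sec:problem}

Given a response $y\in\mathbb R^n$, a model matrix $X\in\mathbb R^{n\times p}$ and $\lambda>0$, a Lasso estimator $\widehat\beta$ is a minimizer of
$$
F(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .
$$
For a \textit{warm-up precision} $\epsilon_w>0$, the \textit{warm-up stage} must produce an iterate $\beta^{(k)}$ with
\begin{equation}
\label{eq:goal}
F(\beta^{(k)})-F(\widehat\beta)\le\epsilon_w .
\end{equation}
A prime on a matrix or vector denotes its transpose, and $\sigma$ is the largest eigenvalue of $X'X/n$.

\subsection{Criterion of Computational Cost}
\label{sec:criterion}

We count numerical operations as in \cite{ZH}.
The arrays $X'X/n$ and $X'y/n$, the starting point and the step parameters are taken as given.
The stopping rules involve unknown optimal values; they define the number of steps and are not charged.
The cost is that of all gradient steps taken until \eqref{eq:goal} holds.

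\subsection{Literature Review}
\label{sec:literature}

The closest work is \cite{ZH}, which contains the only earlier proof of the theorem that we know.
That proof first bounds the condition number of each surrogate.
It then invokes the linear rate of accelerated gradient descent (AGD) for strongly convex functions \cite[Theorem 3.7]{Lan} and argues that the initial potentials in that theorem are bounded.
This gives a logarithmic number of steps for each surrogate.
Finally, it counts the surrogates and sums the logarithms.

Geometrically decreasing smoothing parameters were used earlier by Allen-Zhu and Hazan \cite{AH}, Xu et al.\ \cite{XYLY} and Bubeck et al.\ \cite{BCLL}.
For the Lasso, iterative soft-thresholding is known to converge linearly, at a rate governed by a Hoffman constant of the data \cite{BNPS}.
These results concern other algorithms and do not bound the cost of HOSKY.

Our tools are known.
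The one-step inequality in Lemma \ref{lem:step} is the smooth case of \cite[Lemma 2.3]{BT}.
Ghadimi, Feyzmahdavian and Johansson \cite[Theorem 3 and its proof]{GFJ} showed by telescoping that AGD with constant momentum has summable optimality gaps on any smooth convex function.
They treat the extrapolated points; our estimate \eqref{eq:sum} is the counterpart for the main iterates.
We prove both tools in full.

\subsection{Motivation and Contribution}
\label{sec:contribution}

The original proof needs a linear rate because the tolerance $\widetilde\epsilon_k$ for the $k$-th surrogate shrinks geometrically in $k$.
Our starting point is the identity
$$
\widetilde\epsilon_k=\tfrac12\,m_k\,pB^2 ,
$$
where $B$ bounds the entries of the iterates and $m_k$ is the lower bound on curvature that enters the condition number.
The assumption that controls the condition number therefore also controls the ratio of the initial error to the tolerance.
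Only a bounded reduction of the error is needed on each surrogate, and summability of the gaps is enough for that.

This removes the theorem on linear convergence, the estimate of its potentials and the final summation.
It also removes the need to locate the inner iterates, about which the hypothesis of \cite[Lemma 2.1]{ZH} says nothing.
The count of the surrogates is the argument of \cite{ZH} in condensed form.
Our constant inside the $O(\cdot)$ is larger than the one implicit in \cite{ZH}; Proposition \ref{prop:constant} recovers theirs from the same one-step inequality.

Section \ref{sec:algorithm} describes the algorithm, and Section \ref{sec:complexity} states the complexity bound.
Section \ref{sec:discussion} discusses the constant and the role of $\tau$.
Appendix \ref{app:agd} contains two elementary facts about AGD, and Appendix \ref{app:proofs} contains the proofs.

\section{The HOSKY Algorithm}
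\label{sec:algorithm}

The algorithm of \cite{ZH} has parameters $t_0>0$, $h\in(0,1)$ and $B>0$.
We write $Q=[-B,B]^p$ and take $B\ge t_0$, as the proofs in \cite{ZH} do implicitly; Remark \ref{rem:B} covers the other case.
Each outer-loop selects a surrogate, and each inner-loop is one AGD step on it.

\subsection{Surrogate Functions}

For $t>0$, let $\ell=\log(1+t)$ and $a=\ell^2/t^2$.
The surrogate of $F$ is
$$
F_t(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda\sum_{i=1}^p f_t(\beta_i),
$$
where
$$
f_t(x)=
\begin{cases}
a x^2/(3t), & |x|\le t,\\
a(|x|-t)+\ell^2/(3|x|), & |x|>t.
\end{cases}
$$

\begin{lemma}
\label{lem:surrogate}
For $t>0$, the function $f_t$ is nonnegative and twice continuously differentiable, and
\begin{enumerate}
\item[(a)] $f_t''(x)=\frac23\,\ell^2\max\{|x|,t\}^{-3}$ for all $x$;
\item[(b)] $(|x|-t)/(1+t)^2\le f_t(x)\le|x|$ for all $x$;
\item[(c)] $|x|-f_t(x)\le(2B+1)t-\ell^2/(3B)$ if $|x|\le B$ and $t\le B$.
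\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{proof:surrogate}.
\end{proof}

In particular, $F_t$ is convex and coercive, so it has a minimizer.

\subsection{Outer-loops}

Let $t_k=t_0(1-h)^k$ and $\ell_k=\log(1+t_k)$.
For $k=0,1,\ldots$, the $k$-th outer-loop starts from $\beta^{(k-1)}$ and returns an approximate minimizer $\beta^{(k)}$ of $F_{t_k}$.
The starting point $\beta^{(-1)}$ is a ridge estimate in \cite{ZH}, but its form plays no role here.
The algorithm ends at the first index $K$ for which \eqref{eq:goal} holds.

\subsection{Inner-loops}

Let $\mu_k$ and $L_k$ be the smallest and the largest eigenvalue that $\nabla^2F_{t_k}$ attains on $Q$.
By Lemma \ref{lem:surrogate}(a),
\begin{equation}
\label{eq:hessian}
m_k:=\frac{2\lambda\ell_k^2}{3B^3}\le\mu_k\le L_k\le\sigma+\frac{2\lambda\ell_k^2}{3t_k^3}.
\end{equation}
Since $f_t''$ is largest at $0$, the gradient of $F_{t_k}$ is $L_k$-Lipschitz on all of $\mathbb R^p$.
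The proofs apply equally if the two outer bounds in \eqref{eq:hessian} are used as $\mu_k$ and $L_k$.

Put $\alpha_k=\sqrt{\mu_k/L_k}$ and $\theta_k=(1-\alpha_k)/(1+\alpha_k)$.
From $x_{-1}=x_0=\beta^{(k-1)}$, AGD computes
\begin{equation}
\label{eq:agd}
z_s=x_s+\theta_k(x_s-x_{s-1}),\qquad
x_{s+1}=z_s-\frac1{L_k}\nabla F_{t_k}(z_s).
\end{equation}
This is the three-sequence scheme of \cite{ZH} with one sequence eliminated; see Appendix \ref{app:agd}.
The output is $\beta^{(k)}=x_{S_k}$, where $S_k$ is the first $s\ge0$ with
\begin{equation}
\label{eq:stop}
F_{t_k}(x_s)-\min F_{t_k}<\widetilde\epsilon_k:=\frac{\lambda p\,\ell_k^2}{3B}=\frac12\,m_k\,pB^2 .
\end{equation}

\section{Order of Complexity}
\label{sec:complexity}

We bound in turn the number of inner-loops, the cost of each, and the number of outer-loops.
The conditions are those of \cite{ZH}.

\begin{condition}
\label{cond}
\textup{(i)} $\beta^{(k)}\in Q$ for $-1\le k\le K$.
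\textup{(ii)} There is a constant $\tau>0$ with $t_k\ge\tau$ for $0\le k\le K$.
\end{condition}

Part (i) is the hypothesis of \cite[Lemma 2.1]{ZH}.
Part (ii) is not repeated in the statement of \cite[Theorem 3.3]{ZH}, but it is declared in Section 5 and used in Appendix C.3 of that paper.
Proposition \ref{prop:floor} shows that it is necessary.
Define
$$
\kappa=\frac{3B^3\sigma}{2\lambda[\log(1+\tau)]^2}+\Big(\frac B\tau\Big)^3,
\qquad
R=2B+\frac{(1+B)^2F(0)}{\lambda}.
$$
Here $\kappa$ is the bound on the condition number in \cite{ZH}.
By \eqref{eq:hessian} and (ii), we have $L_k/m_k\le\kappa$, and hence $\alpha_k\ge\kappa^{-1/2}$.

First, one constant bounds the number of inner-loops in every outer-loop.

\begin{lemma}[Inner-loops]
\label{lem:inner}
If $\beta^{(k-1)}\in Q$ and $t_k\ge\tau$, then
$$
S_k\le C:=2\kappa^{3/2}R^2/B^2 .
$$
\end{lemma}
\begin{proof}
See Appendix \ref{proof:inner}.
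\end{proof}

Second, a step of \eqref{eq:agd} takes one product with $X'X/n$ and $O(p)$ further operations, so it costs $O(p^2)$.

Third, the Lasso error decreases in proportion to $t_k$.

\begin{lemma}[Outer-loops]
\label{lem:outer}
If $\beta^{(k)}\in Q$, then
$$
F(\beta^{(k)})-F(\widehat\beta)\le\lambda p(2B+1)t_k .
$$
\end{lemma}
\begin{proof}
See Appendix \ref{proof:outer}.
\end{proof}

Multiplying the three counts gives the theorem of Zhao and Huo.

\begin{theorem}[Main theorem]
\label{thm:main}
Suppose that Condition \ref{cond} holds, and let
$$
N=\max\left\{1,\ \frac{-1}{\log(1-h)}\log\frac{\lambda p\,t_0(2B+1)}{\epsilon_w}\right\}.
$$
Then HOSKY achieves \eqref{eq:goal} within $3CN$ inner-loops in total.
In particular, it takes $p^2\,O(N^2)$ numerical operations, where the implied constant depends only on $B$, $\tau$, $\lambda$, $\sigma$ and $F(0)$.
\end{theorem}
\begin{proof}
See Appendix \ref{proof:main}.
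\end{proof}

\begin{remark}
\label{rem:B}
If $t_0>B$, then \eqref{eq:hessian} and Lemma \ref{lem:inner} hold with $t_0$ in place of $B$, because the tolerance is only larger than that proof requires.
Lemma \ref{lem:outer} applies as soon as $t_k\le B$.
This adds a number of outer-loops that depends only on $t_0/B$ and $h$, so the order of complexity is unchanged.
\end{remark}

\section{Discussion}
\label{sec:discussion}

In Theorem \ref{thm:main}, as in \cite{ZH}, the constant depends on $\tau$.
Section \ref{sec:constant} reduces this dependence, and Section \ref{sec:floor} shows that it cannot be removed.
Neither result is used in the proof of the theorem.

\subsection{The Size of the Hidden Constant}
\label{sec:constant}

Tracking $\kappa$ through the proof in \cite{ZH} gives $\sqrt\kappa\,O(N^2)$ inner-loops, whereas $C$ contains $\kappa^{3/2}$.
That proof applies the bound $\nabla^2F_{t_k}\succeq\mu_kI$, which is established only on $Q$, to the inner iterates and to the minimizer of $F_{t_k}$.
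It thus treats these points as lying in $Q$.
If we do the same, a change of test point in our argument gives the smaller constant.

\begin{proposition}
\label{prop:constant}
Suppose that $t_k\ge\tau$ and that $Q$ contains a minimizer of $F_{t_k}$ and the points $x_s,z_s$ of the $k$-th outer-loop.
Then
$$
S_k\le1+\sqrt\kappa\,\log(8\kappa).
$$
\end{proposition}
\begin{proof}
See Appendix \ref{proof:constant}.
\end{proof}

The total is then at most $3N(1+\sqrt\kappa\log(8\kappa))$ inner-loops.
For the best choice $\tau=t_K$, we have $\kappa=O(t_K^{-3})$ and so $\log(8\kappa)=O(N)$.
This recovers the bound $\sqrt\kappa\,O(N^2)$, with an implied constant independent of $\tau$, $p$ and $\epsilon_w$.

\subsection{The Need for a Lower Bound on $t$}
\label{sec:floor}

Zhao and Huo ask whether Condition \ref{cond}(ii) can be relaxed \cite[Section 5]{ZH}.
For the algorithm of Section \ref{sec:algorithm}, no bound polynomial in $\log(1/\epsilon_w)$ holds without it, even on a fixed problem with one covariate.

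\begin{proposition}
\label{prop:floor}
Let $n=p=1$, $X=1$, $y=2$, $\lambda=1$, $t_0=2$, $h=1/2$, $B=24$ and $\beta^{(-1)}\in Q$.
Then Condition \ref{cond}\textup{(i)} holds for every $\epsilon_w>0$, and $S_K\ge\epsilon_w^{-1/4}/36$ for all sufficiently small $\epsilon_w$.
\end{proposition}
\begin{proof}
See Appendix \ref{proof:floor}.
\end{proof}

The theorem is therefore a statement about the warm-up stage, as intended in \cite{ZH}, and does not give a rate as $\epsilon_w\to0$.

\appendix

\section{Two Facts on Accelerated Gradient Descent}
\label{app:agd}

The first fact concerns a single gradient step.

\begin{lemma}
\label{lem:step}
Let $G$ be convex with an $L$-Lipschitz gradient, and let $x^+=z-\nabla G(z)/L$.
For every $u$,
\begin{align*}
G(x^+)+\frac L2\|x^+-u\|_2^2
&\le G(z)+\nabla G(z)'(u-z)+\frac L2\|z-u\|_2^2\\
&\le G(u)+\frac L2\|z-u\|_2^2 .
\end{align*}
\end{lemma}
\begin{proof}
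Call the middle expression $q(u)$.
It is a quadratic minimized at $x^+$, so $q(u)=q(x^+)+\frac L2\|x^+-u\|_2^2$.
Taylor's formula gives $G(x^+)\le q(x^+)$, which proves the first inequality.
The second is convexity.
\end{proof}

The second fact only matches notation.
With $G=F_{t_k}$ and the index $k$ dropped, the scheme of \cite[Appendix B]{ZH} starts from $v_0=x_0$ and sets
\begin{align*}
z_s&=(x_s+\alpha v_s)/(1+\alpha),\\
v_{s+1}&=(1-\alpha)v_s+\alpha z_s-(\alpha/\mu)\nabla G(z_s),\\
x_{s+1}&=(1-\alpha)x_s+\alpha v_{s+1}.
\end{align*}
Substituting the first two equations into the third gives $x_{s+1}=z_s-\nabla G(z_s)/L$.
Substituting $\alpha v_s=x_s-(1-\alpha)x_{s-1}$ into the first gives $z_s=x_s+\theta(x_s-x_{s-1})$.
This is \eqref{eq:agd}.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:surrogate}}
\label{proof:surrogate}

\begin{proof}
The function $f_t$ is even and nonnegative, so take $x\ge0$.
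Its derivative is $2ax/(3t)$ on the first branch and $a-\ell^2/(3x^2)$ on the second.
At $x=t$, both branches have value $at/3$ and slope $2a/3$.
Differentiating again gives (a).

From $t/(1+t)\le\ell\le t$ we get $1-2t\le(1+t)^{-2}\le a\le1$, and the lower bound in (b) follows from the definition of $f_t$.
Since $f_t'\le a\le1$, the function $x-f_t(x)$ is nondecreasing, and it vanishes at $0$.
This gives the upper bound in (b) and, for $x,t\le B$,
\[
x-f_t(x)\le B-f_t(B)=(1-a)B+at-\frac{\ell^2}{3B}\le(2B+1)t-\frac{\ell^2}{3B}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:inner}}
\label{proof:inner}

\begin{proof}
Drop the index $k$, and let $x^*$ minimize $F_t$.
For each coordinate, $\lambda f_t(x_i^*)\le F_t(x^*)\le F_t(0)=F(0)$.
Lemma \ref{lem:surrogate}(b) and $t\le B$ give $|x_i^*|\le R-B$.
As $x_0\in Q$, it follows that $\|x_0-x^*\|_2^2\le pR^2$.

The iteration \eqref{eq:agd} commutes with translations, so we move the origin to $x^*$.
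Let $G=F_t-\min F_t$ in these coordinates.
Then $G\ge0$ and $G(0)=0$, so $G(\theta x)\le\theta G(x)$ by convexity and $G(x)\le\frac L2\|x\|_2^2$ by smoothness.
Apply Lemma \ref{lem:step} with $z=z_s$ and $u=\theta x_s$.
Since $z_s-u=x_s-\theta x_{s-1}$,
$$
G(x_{s+1})+\frac L2\|x_{s+1}-\theta x_s\|_2^2
\le\theta G(x_s)+\frac L2\|x_s-\theta x_{s-1}\|_2^2 .
$$
Sum over $0\le s<S$.
The squared norms telescope, and dropping the nonnegative final terms leaves
\begin{equation}
\label{eq:sum}
(1-\theta)\sum_{s=0}^{S-1}G(x_s)\le G(x_0)+\frac L2(1-\theta)^2\|x_0\|_2^2\le LpR^2 .
\end{equation}
For any integer $S\le S_k$, every summand is at least $\widetilde\epsilon=mpB^2/2$ by \eqref{eq:stop}.
Also $L/m\le\kappa$ and $1-\theta=2\alpha/(1+\alpha)\ge\alpha\ge\kappa^{-1/2}$.
Hence $S\le2\kappa^{3/2}R^2/B^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:outer}}
\label{proof:outer}

\begin{proof}
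Let $\delta=\lambda p(2B+1)t_k$.
By Lemma \ref{lem:surrogate}(c), the rule \eqref{eq:stop} and Lemma \ref{lem:surrogate}(b), in that order,
\[
F(\beta^{(k)})\le F_{t_k}(\beta^{(k)})-\widetilde\epsilon_k+\delta
\le F_{t_k}(\widehat\beta)+\delta\le F(\widehat\beta)+\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{proof:main}

\begin{proof}
By Lemma \ref{lem:inner}, each outer-loop ends within $C$ inner-loops.
For $k\ge N$ we have $\lambda p(2B+1)t_k\le\epsilon_w$, so Lemma \ref{lem:outer} gives $K\le\lceil N\rceil$.
The total number of inner-loops is at most $C(K+1)\le3CN\le3CN^2$, and each costs $O(p^2)$ operations.
\end{proof}

\subsection{Proof of Proposition \ref{prop:constant}}
\label{proof:constant}

The contraction below is the standard one for AGD; compare \cite[Chapter 10]{Beck}.

\begin{proof}
Move the origin to the minimizer in $Q$, and define $G$ as in Appendix \ref{proof:inner}.
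Put $d_s=x_s-(1-\alpha)x_{s-1}$ and $E_s=G(x_s)+\frac L2\|d_s\|_2^2$.
The test point $u=(1-\alpha)x_s$ lies in the translated box, where $G$ is $\mu$-strongly convex.
Strong convexity and the first inequality of Lemma \ref{lem:step} give
\begin{align*}
E_{s+1}&\le G(u)+\frac{L-\mu}2\|z_s-u\|_2^2,\\
G(u)&\le(1-\alpha)\Big[G(x_s)-\frac{\alpha\mu}2\|x_s\|_2^2\Big].
\end{align*}
The vector $z_s-u=(d_s+\alpha\cdot\alpha x_s)/(1+\alpha)$ is a convex combination of $d_s$ and $\alpha x_s$.
Since $\mu=L\alpha^2$, convexity of the squared norm gives
$$
\frac{L-\mu}2\|z_s-u\|_2^2\le(1-\alpha)\Big[\frac L2\|d_s\|_2^2+\frac{\alpha\mu}2\|x_s\|_2^2\Big].
$$
Thus $E_{s+1}\le(1-\alpha)E_s$.
By the identity in \eqref{eq:stop},
$$
E_0\le L\|x_0\|_2^2\le4LpB^2\le8\kappa\widetilde\epsilon .
$$
So $G(x_s)\le8\kappa e^{-s/\sqrt\kappa}\,\widetilde\epsilon$, which is below $\widetilde\epsilon$ once $s>\sqrt\kappa\log(8\kappa)$.
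\end{proof}

\subsection{Proof of Proposition \ref{prop:floor}}
\label{proof:floor}

\begin{proof}
Here $\widehat\beta=1$, and $F(\beta)-F(1)=(\beta-1)^2/2$ for $\beta\ge0$.
The minimizer $b_k$ of $F_{t_k}$ lies in $[1,2]$ and satisfies $b_k-1=1-f_{t_k}'(b_k)$.
Since $F_{t_k}''\ge1$, the rule \eqref{eq:stop} implies
\begin{equation}
\label{eq:near}
|\beta^{(k)}-b_k|\le\sqrt{2\widetilde\epsilon_k}\le t_k/6 .
\end{equation}
By induction, using Lemma \ref{lem:inner} with $\tau=t_k$, every outer-loop terminates and returns a point of $Q$.
Lemma \ref{lem:outer} then shows that $K$ is finite.

First we bound $t_K$.
The Cauchy--Schwarz inequality for $\ell=\int_0^t(1+r)^{-1}\,dr$ gives $a\le1/(1+t)$.
As $f_t'\le a$, we get $b_k-1\ge t_k/(1+t_k)\ge t_k/3$, and so $\beta^{(k)}-1\ge t_k/6$ for every $k$.
Therefore \eqref{eq:goal} forces $t_K^2\le72\epsilon_w$.

Next we examine the last outer-loop.
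Write $t=t_K$, and let $\epsilon_w$ be small, so that $t$ is small and $K\ge1$.
On $[1,2]$ we have $f_t'=1-t+O(t^2)$.
Hence $b_K=1+t+O(t^2)$ and $b_{K-1}=1+2t+O(t^2)$.
With \eqref{eq:near}, this gives
$$
t/2\le\beta^{(K-1)}-b_K\le2t,
\qquad
\beta^{(K-1)}-\beta^{(K)}\ge t/3 .
$$
Let $G=F_t-\min F_t$.
Since $G''\le2$ on $[1,\infty)$, the loop starts with $G(x_0)\le4t^2$.
Lemma \ref{lem:step} with $u=x_s$ shows that $G(x_s)+\frac{L_K}2|x_s-x_{s-1}|^2$ is nonincreasing.
Every step therefore has length at most $t\sqrt{8/L_K}$.
This is at most $4t^{3/2}$, because $L_K\ge f_t''(0)=2a/(3t)\ge1/(2t)$ for small $t$.
To cover the distance $t/3$, the loop needs
\[
S_K\ge\frac1{12\sqrt t}\ge\frac{(72\epsilon_w)^{-1/4}}{12}\ge\frac{\epsilon_w^{-1/4}}{36}.\qedhere
\]
\end{proof}

\end{document}
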